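# WORST-CASE OPTIMAL ROW-SORTING RULES FOR MEAN FLOW-TIME ON NON-IDENTICAL PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quick way to schedule n jobs on m non-identical machines is to sort them once, by a key computed from each job's own processing times, and then assign them irrevocably in that order. This paper determines which sorting rules are best in the worst case for mean flow-time. If the assignment procedure may be chosen freely, with no limit on its computation, and the guarantee must hold for all n and m, then no rule is better than random order, and no deterministic rule is better than not sorting at all. The best ratio to the optimum is exactly 4 for deterministic rules. In random order a simple greedy procedure has expected ratio at most 2 + ln 2, and at most 3 for weighted jobs. For the particular procedure proposed by Clark in 1974, sorting by minimum processing time is best to within a constant factor. Its worst-case ratio, conjectured to be below 2, is Θ(min(n^{1/4}, m^{1/3})).

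## 1. INTRODUCTION

We are given n independent jobs, all available at time zero, to be run without preemption on m machines. Job i takes time $p_{ij}>0$ on machine j, so it is described by row i of an array P. Let F be the sum of the completion times in a schedule, and let $F_{OPT}$ be its minimum.

A job placed kth from the end on machine j contributes $kp_{ij}$ to F. Once the jobs are assigned, each machine should run them in shortest-processing-time (SPT) order. Write $T(k)=k(k+1)/2$, and let $N_j(x)$ be the number of jobs on machine j whose time there exceeds x. Under SPT these jobs occupy the last $N_j(x)$ positions, and so

$$F=\sum_j\int_0^\infty T(N_j(x))\,dx. \tag{1}$$

Horn [10] and Bruno, Coffman, and Sethi [5] showed that F can be minimized by solving an assignment problem. Clark [6] proposed a much cheaper method, the Quick And Dirty (QAD) algorithm. It keeps a coefficient $h_j$, initially 1, for each machine. In row i it chooses the j minimizing $h_jp_{ij}$, places job i in position $h_j$ from the end on that machine, and increases $h_j$ by 1. The variant QAD\* finally puts each machine in SPT order.

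Clark proved that every P has a row order for which QAD is optimal. He asked whether a simple row-sorting rule can find such an order or, failing that, improve on the rules he had tried. His experiments favored MIN, which sorts by non-increasing row minimum, and he conjectured that $F_{QAD}^{MIN}/F_{OPT}<2$. They placed RAND, the uniformly random order, last.

We study these questions in the following setting. A *row-sorting rule* specifies, for each n and m, a total order on all possible pairs (job number, row). The order may be random, but it is chosen without seeing P. This covers sorting by any function of a row, with ties broken by job number or by chance. A *dispatcher* is told n and m, receives the jobs one at a time, and assigns each to a machine before seeing the next. It may use random choices and may know the total order drawn by the rule. No limit is placed on its computation. At the end each machine is put in SPT order. A rule and a dispatcher have *ratio* ρ if $E[F]\le\rho F_{OPT}$ for every array of every size.

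Such pairs are the fixed-priority algorithms of Borodin, Nielsen, and Rackoff [3], with randomization as in [1]. Lower bounds for priority algorithms have been obtained for particular problems, for instance by Regev [14] for makespan and by Pena and Borodin [13] for bipartite matching. Padding a job with useless machines, as we do in Section 3, is a familiar device in such arguments.

For flow-time, the closest results concern dispatchers that face an arbitrary order. Let INC be the dispatcher that puts each job where it increases F least. Gupta, Moseley, Uetz, and Xie [9] proved that INC has ratio 4 in every order, even for weighted jobs. They showed this to be tight using unit-time arrays from [8]. Those arrays already contradict Clark's constant 2 if ties are broken adversely, but they leave open whether some other constant would do. Borst and Kashaev [4] proved that no randomized dispatcher improves on 4 for weighted jobs in arbitrary order. Random order is known to help in welfare maximization [11] and, up to an additive error, in load balancing [12]. We know of no earlier ratio below 4 for flow-time in random order.

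Section 2 of this paper shows that the worst-case ratio of QAD under MIN is $\Theta(\min(n^{1/4},m^{1/3}))$, and that no rule improves this by more than a constant factor. Section 3 contains the principal result: any ratio attainable with some rule and some dispatcher is attainable with RAND, and any ratio attainable with a deterministic rule is attainable without sorting. It follows that deterministic rules cannot improve on 4. Section 4 shows that RAND does improve on it, since INC then has ratio $2+\ln 2<2.70$, and ratio 3 for weighted jobs. Section 5 lists what remains open.

## 2. WORST CASE PERFORMANCE OF QAD

We begin with an example, in which unmentioned entries are prohibitively large. There is one hub machine and there are 180 others. Each of the others has five private jobs of time 100, and one more job that takes 3000 there and 99 on the hub. MIN takes the private jobs first. Each remaining job would then contribute $6\cdot3000$ on its own machine and at most $180\cdot99$ on the hub, so all of them go to the hub. This gives F = 1,882,710, whereas leaving the hub idle gives 900,000.

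The next two theorems show that arrays of this kind are essentially the worst for MIN, and that no rule escapes them. Put

$$\gamma=\min(n^{1/4},\,m^{1/3}).$$

We write $\|f\|^2=\int_0^\infty f(x)^2dx$. The use of such a norm to compare schedules follows Cole et al. [7].

**Theorem 2-1.** For every n by m array, however ties are broken,

$$\frac{F_{QAD}^{MIN}}{F_{OPT}}<2+8\gamma .$$

**Proof.** Write F for $F_{QAD}^{MIN}$ and A for $F_{OPT}$, and let $\lambda=\lfloor F/(2A)\rfloor$. We may assume $\lambda\ge1$. It suffices to show that $\lambda\le4\gamma$.

Fix an optimal schedule, in which job i is $k_i$th from the end on machine o(i). Let $K_j(x)$ be its function $N_j(x)$. By (1),

$$\sum_j\|K_j\|^2\le2A. \tag{2}$$

Let $C_i$ be the contribution of job i to F, and let $H_i$ be the QAD coefficient of machine o(i) in row i. Then $C_i\le H_ip_{i,o(i)}$. Call job i *bad* if $H_i>\lambda k_i$. The other jobs contribute at most $\lambda A\le F/2$, so the bad jobs contribute at least F/2.

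Let $r_i$ be the minimum of row i, and let $J(x)=\{i:r_i>x\}$. Under MIN this set is an initial segment of the rows. Let b(x) be the number of bad jobs in it, let $L_j(x)$ be the number of its jobs that QAD puts on machine j, and let $L(x)=\max_jL_j(x)$. The jobs counted by $L_j(x)$ receive coefficients $1,\dots,L_j(x)$. Replacing each processing time by its row minimum therefore gives

$$F\ge\int_0^\infty T(L(x))\,dx .$$

If $x<r_i$, the coefficient of every machine j in row i is at most $L_j(x)+1$. Considering the fastest machine of job i, we get $C_i\le r_i(L(x)+1)$ for every such x, and hence $C_i\le\int_0^{r_i}(L(x)+1)\,dx$. Wherever $b(x)>0$ we have $L(x)\ge1$, so that $(L(x)+1)^2\le4T(L(x))$. Summing over the bad jobs and using the Cauchy–Schwarz inequality,

$$\frac F2\le\int_0^\infty b(x)(L(x)+1)\,dx\le2\|b\|\sqrt F .$$

Thus $F\le16\|b\|^2$, and since $F\ge2\lambda A$,

$$\lambda A\le8\|b\|^2. \tag{3}$$

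The bad jobs in J(x) with $o(i)=j$ have distinct values of $k_i$, and each satisfies $\lambda k_i\le H_i-1\le L_j(x)$. Therefore

$$b(x)\le\sum_j\lfloor L_j(x)/\lambda\rfloor . \tag{4}$$

We use (4) in two ways. First, $b(x)\le|J(x)|/\lambda\le\sum_jK_j(x)/\lambda$. By (2), $\|b\|^2\le2mA/\lambda^2$, and (3) gives

$$\lambda^3\le16m. \tag{5}$$

Second, let U(y) be the number of jobs with $C_i>y$. If $L_j(x)\ge\lambda$, at least half of the jobs counted by $L_j(x)$ have coefficient greater than λ/2, and so contribute more than λx/2 each. By (4), $b(x)\le(2/\lambda)U(\lambda x/2)$, whence

$$\|b\|^2\le8\|U\|^2/\lambda^3 .$$

Let $n_j$ be the total number of jobs that QAD puts on machine j. Since $C_i\le(n_{o(i)}+1)p_{i,o(i)}$, we have $U(y)\le\sum_jK_j(y/(n_j+1))$. The sum may be restricted to the machines used by the optimal schedule, of which there are at most n. Consequently

$$\|U\|^2\le\Big(\sum_j\sqrt{n_j+1}\,\|K_j\|\Big)^2\le2n\cdot2A .$$

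So $\|b\|^2\le32nA/\lambda^3$, and (3) gives $\lambda^4\le256n$. Together with (5), this proves $\lambda\le4\gamma$. ■

**Theorem 2-2.** For every row-sorting rule, deterministic or randomized, and all n and m, there is an array with at most n jobs and at most m machines for which

$$\frac{E[F_{QAD}^{RULE}]}{F_{OPT}}\ \ge\ \frac{E[F_{QAD*}^{RULE}]}{F_{OPT}}\ \ge\ \frac{\gamma}{800}.$$

**Proof.** We may assume $\gamma\ge4$. Put $k=\lfloor\gamma/4\rfloor\ge\gamma/8$, $s=27k^2$, and $d=ks$. We use $d+1\le(4k)^3$ machines and $d(6k+1)\le(4k)^4$ jobs. Let ⟨a,b⟩ be the row with time 1 on machine a, time s on machine b, and time n+1 elsewhere. QAD never chooses one of these last entries.

Choose a hub z uniformly at random. For each machine $b\ne z$, choose c(b) uniformly among the machines other than b and z, and create one *link* ⟨z,b⟩ and 6k *fillers* ⟨b,c(b)⟩. Number the jobs at random. Putting the link and the fillers of b on machine b, with the link last, shows that

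$$F_{OPT}\le d(s+18k^2+9k)\le2ds. \tag{6}$$

In any order, QAD puts every filler of b on machine b. Indeed, by induction b has received nothing but its own fillers and link, so its coefficient is at most $6k+1<s$. The hub therefore receives only links. A link preceded by at least k of its fillers would contribute more than $ks=d$ on b and at most d on the hub, so it goes to the hub.

Now fix the total order drawn by the rule. Pick $b\ne z$ and one of its fillers at random. The link and the filler are pairs (α,⟨z,b⟩) and (β,⟨b,c⟩), where z, b, c are uniformly random distinct machines and α, β are uniformly random distinct job numbers. Adjoin a third pair (θ,⟨c,z⟩), with θ a random third job number. The distribution of these three pairs is invariant under cyclic shifts. In any total order, at least one of them comes after its cyclic successor. Hence the filler precedes the link with probability at least 1/3.

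The expected number of fillers preceding their link is thus at least 2k, out of 6k. So at least k of them precede it with probability at least 1/5. If W jobs go to the hub, then $E[W]\ge d/5$, and

$$E[F_{QAD*}^{RULE}]\ge E[W^2]/2\ge d^2/50 .$$

Some array in the distribution attains this bound. By (6) its ratio is at least $d/(100s)=k/100$. ■

## 3. EXTENSION TO ARBITRARY DISPATCHERS

Theorem 2-2 exploits a weakness of QAD, and one might hope that a better dispatcher could profit from a cleverly chosen key. The following theorem shows that in the worst case it cannot.

**Theorem 3-1.** Suppose that some row-sorting rule and some dispatcher have ratio ρ on arrays of all sizes.

(a) Some dispatcher has ratio ρ under RAND.

(b) If the rule is deterministic, some dispatcher has ratio ρ under every order of the rows that is fixed in advance.

The dispatchers obtained are randomized, and nothing is claimed about their computational cost.

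The plan is to hide many small problems in one large array. Each small row is mixed with decoy copies of all possible small rows, so that the sorting key reveals almost nothing about which copy is the real one. The decoys lie on so few machines that the dispatcher cannot afford to use them.

Let $\mathcal R$ be a finite set of rows of length m. Let q, d, B, M be positive integers, and put $Q=q|\mathcal R|$. The large array will have M *banks* of m machines each. Write [q] for $\{1,\dots,q\}$.

A *word* x assigns a bank $x_{t,a}$ to each of the Q coordinates $(t,a)\in\mathcal R\times[q]$. It denotes the large row that has a copy of t on bank $x_{t,a}$ for every (t,a), and the entry B on all other banks. If a bank is named more than once, we take the entrywise minimum of the copies.

For each coordinate, draw d *decoy* banks. Draw also a *home* bank v. All these draws are independent and uniform. Given the banks, a *disguise* of the row t with home v is the following random word. Choose $a\in[q]$ uniformly and set $x_{t,a}=v$. Fill every other coordinate, independently, with one of its d decoys chosen uniformly.

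**Lemma 3-1.** Let f be a function from words to [0,1], with mean $\bar f$ over all words, and let X be a disguise of t. Then

$$E\big[(E[f(X)\mid\text{banks}]-\bar f)^2\big]\le\frac1q+\frac Qd .$$

**Proof.** This is a standard low-influence argument. Subtract $\bar f$ from f, so that f has mean zero and $|f|\le1$. The left side is then $E[f(X)f(X')]$, where X and X′ are disguises drawn independently given the banks.

Let each of them pick a decoy index for every coordinate, including the coordinate that receives v. With probability at least $1-Q/d$, their indices differ in every coordinate. Given this event, the bank v, and the positions of v in the two words, all remaining coordinates of both words are independent and uniform.

Let $g_a(v)$ be the mean of f over words with $x_{t,a}=v$. Conditional on the event, the expectation of $f(X)f(X')$ is

$$E\Big[\Big(\frac1q\sum_ag_a(v)\Big)^2\Big]\le\frac1q\sum_aE[g_a(v)^2]\le\frac1q .$$

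The last step is Bessel's inequality: the functions $g_a(x_{t,a})$ are the projections of f on mutually orthogonal spaces, each consisting of the mean-zero functions of one coordinate. The complementary event contributes at most Q/d. ■

**Lemma 3-2.** Assume the hypothesis of Theorem 3-1, and let μ be a distribution on finitely many n by m arrays. Suppose that either (a) μ is invariant under row permutations, or (b) the rule is deterministic. Then for every ε > 0 some deterministic dispatcher, reading the rows in their given order, has

$$E_\mu[F]\le\rho\,E_\mu[F_{OPT}]+\varepsilon .$$

**Proof.** Let $\mathcal R$ be the set of rows that occur, with entries between $p_{\min}$ and $p_{\max}$. Put $A=E_\mu[F_{OPT}]$. Every assignment of a small array has flow-time at most $c=n^2p_{\max}$. We will choose integers z, q, d, B, M in that order, each large in terms of its predecessors, with M a multiple of z.

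*The large array.* There are B groups of n jobs, numbered (g,ℓ) with $g\in[B]$ and $\ell\in[n]$. Draw one set of decoys for all groups. Independently for each group g, draw a home $v_g$ and an array $P_g$ from μ. The jobs of group g will be disguises, with home $v_g$, of the rows of $P_g$.

In case (a), job (g,ℓ) is simply an independent disguise of row ℓ of $P_g$. We call this the *direct construction*. It does not depend on the rule, so we may fix one outcome of the rule's random choice for which

$$E[F]\le\rho\,E[F_{OPT}] \tag{7}$$

holds for the large array. In both cases the total order is now fixed. The construction for case (b) is given below.

*Zones.* Fix a group g. Order the $nM^Q$ pairs (ℓ,x) as the rule orders job (g,ℓ) with the row denoted by x. Ties between words that denote the same row are broken arbitrarily. Cut this list into z consecutive *zones* of equal size.

Let $\nu_\ell$ be the distribution of the zone of (ℓ,x) for a uniform word x. It gives each zone probability at most n/z. Let $\nu_{\ell,t}$ be the corresponding distribution, given the banks, when x is a disguise of t with home $v_g$. Apply Lemma 3-1 to the indicator of each zone. The total variation distance between $\nu_\ell$ and $\nu_{\ell,t}$ then has expectation at most

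$$\eta=z\sqrt{1/q+Q/d}.$$

*The sequential construction.* Group g can also be built as follows. Draw independent zones $\kappa_\ell$ from $\nu_\ell$, and list the indices ℓ by non-decreasing zone. Now read the rows of $P_g$ one at a time. On reading a row t, take the next index ℓ in the list. Let job (g,ℓ) be a disguise x of t, conditioned on (ℓ,x) lying in zone $\kappa_\ell$. If that condition has probability zero, use an unconditioned disguise.

Say that the construction *fails* if two zones coincide or some condition has probability zero. A union bound, over pairs of indices and over pairs (ℓ,t), shows that it fails with probability at most

$$\delta=n^3/z+n|\mathcal R|\eta .$$

Our choice of z, q, d makes δ as small as we wish. Unless the construction fails, the rule sorts the jobs of group g into exactly the order in which they were built.

In case (b), we build every group sequentially. The resulting distribution depends on the deterministic rule but not on the dispatcher's random choices, so (7) holds in this case too.

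In case (a), suppose that one group is built sequentially instead of directly. By the symmetry of μ, the rows received by the indices 1,…,n still have distribution μ, independently of the zones and the banks. Given the rows, zones, and banks, the words have the same distribution in both constructions. The only difference is that the zones are drawn from $\nu_\ell$ instead of $\nu_{\ell,t}$. The joint distribution of the banks, rows, and words therefore changes by at most $n\eta\le\delta$ in total variation.

*Most groups stay at home.* If all homes and decoys are distinct, each group can be scheduled optimally on its home bank. Otherwise the optimum is still at most $(nB)^2p_{\max}$. For large M, (7) therefore gives

$$E[F]\le\rho(BA+1). \tag{8}$$

Call group g *clean* if all homes and decoys are distinct and every job of g is assigned to its home bank. A clean group defines an assignment of $P_g$; let $F_g$ be its SPT flow-time. For other groups put $F_g=c$. Deleting jobs cannot delay the remaining ones, so the sum of $F_g$ over the clean groups is at most F.

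When the banks are distinct, a job assigned away from home either takes time B or lies on one of the Qdm decoy machines. Let $W_1$ and $W_2$ count these two kinds of job. Taking $B\ge p_{\min}$, we have

$$F\ge BW_1,\qquad F\ge\frac{p_{\min}W_2^2}{2Qdm}.$$

By (8), $E[W_1+W_2]=O(\sqrt B)$, with a constant independent of B and M. The expected fraction of groups that are not clean therefore tends to zero as B and then M grow. Averaging (8) over the groups, we find a group g with

$$E[F_g]\le\rho A+\varepsilon/2 .$$

*The small dispatcher.* Given an input drawn from μ, the small dispatcher generates the banks and all groups other than g by itself. It treats its input as $P_g$ and builds group g sequentially as the rows arrive.

After building a job, it feeds the large dispatcher, in sorted order, the jobs of other groups that precede this job and have not yet been fed. It then feeds the job itself. If the job is assigned to the home bank, it copies the decision. If the job goes elsewhere, or the construction has failed, or the banks are not distinct, it finishes arbitrarily.

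Unless the construction fails, the large dispatcher sees an initial segment of the correctly sorted large array, and the small dispatcher's flow-time is at most $F_g$. Failure adds at most cδ to the expectation. In case (a), the change of distribution adds at most another cδ. Choose $\delta\le\varepsilon/(4c)$, and fix the small dispatcher's random choices at their best value. ■

**Proof of Theorem 3-1.** Fix n, m, and a finite set of n by m arrays. Consider the game in which one player picks an array from the set and the other picks a deterministic dispatcher that ignores job numbers. The payoff is $F-\rho F_{OPT}$. In case (a) it is averaged over all row orders, and in case (b) the rows are read as given.

This is a finite game, and Lemma 3-2 shows that its value is at most zero. By the minimax theorem, one randomized dispatcher meets the ratio ρ on the whole set.

To pass to all arrays, describe a randomized dispatcher by the probability with which it makes each sequence of decisions on each sequence of at most n rows. These numbers lie in [0,1] and are subject only to linear consistency equations, each with finitely many terms. The dispatchers therefore form a compact set in the product topology. Meeting the ratio on one array is a closed condition, and we have shown that any finitely many such conditions can be met together. Hence all of them can. Doing this for each n and m completes the proof. ■

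**Corollary 3-1.** With a deterministic row-sorting rule, no dispatcher, even a randomized one, has ratio less than 4. This is a best bound.

**Proof.** INC has ratio 4 in every order [9]. For the lower bound, Theorem 3-1(b) allows us to choose the order ourselves. We use nested sets of machines as in [2], in an unweighted analogue of the bound of [4].

Initially all m machines are open. For $k=m,m-1,\dots,1$, present $a_k=\lceil m/\sqrt k\,\rceil$ jobs that take time 1 on the k open machines and time $n^2$ elsewhere, where n is the total number of jobs. Then close a uniformly random open machine. Putting each batch on the machine closed after it gives

$$F_{OPT}\le\sum_kT(a_k)=(\tfrac12+o(1))\,m^2\ln m .$$

We may assume that the dispatcher never uses an entry $n^2$, since any schedule that avoids these entries is at least as good. For $l\ge k$, each machine open during batch l is equally likely to be the one closed after batch k. The expected number of jobs on that machine is therefore

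$$\sum_{l=k}^m\frac{a_l}{l}\ge2m\,(k^{-1/2}-m^{-1/2}).$$

By convexity,

$$E[F]\ge2m^2\sum_k(k^{-1/2}-m^{-1/2})^2\ge2m^2(\ln m-4).$$

Now let m grow. ■

**Corollary 3-2.** No row-sorting rule and dispatcher have ratio less than 9/8.

**Proof.** By Theorem 3-1(a) we need consider only RAND. Take the row (1,1) together with either (1,2) or (2,1), with equal probability. Then $F_{OPT}=2$. With probability 1/4 the row (1,1) comes first and is put on the machine that the other job prefers, in which case $F\ge3$. ■

## 4. AVERAGE PERFORMANCE OVER RANDOM ORDERS

We now show that RAND is strictly better than every deterministic rule. The array is arbitrary throughout this section, and only its order is random.

The dispatcher INC puts job i on a machine j minimizing

$$p_{ij}+\sum_{i'\text{ already on }j}\min(p_{ij},p_{i'j}),$$

with ties broken by machine number. Replacing each minimum by $p_{ij}$ would give the quantity $h_jp_{ij}$ used by QAD. With a balanced search tree for each machine, INC takes time O(nm log n).

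It costs little to allow positive weights $w_i$ as well. Then F is the weighted sum of completion times, each machine runs its jobs by non-decreasing $p_{ij}/w_i$ [15], and INC again chooses the least increase in F.

Say that job i, when assigned to machine j, *covers* the points (j,x) with $0<x<p_{ij}/w_i$. An integral sign without limits will mean summation over j and integration over x. At each point, let N be the total weight of the covering jobs, let S be the sum of their squared weights, and put $\phi=(N^2+S)/2$. Each job contributes $w_ip_{ij}$ to F, and each pair on one machine contributes a further $w_iw_{i'}\min(p_{ij}/w_i,\,p_{i'j}/w_{i'})$. Hence $F=\int\phi$. For unit weights $\phi=T(N)$, and this is (1).

Fix an optimal assignment. Let K be its function N, let D be the integral of its function S, and put $V=\int K^2$. Then

$$F_{OPT}=(V+D)/2,\qquad D\le V. \tag{9}$$

Generate the random order by giving each job an independent uniform arrival time $\tau_i\in[0,1]$. Let $N_t$ and $\phi_t$ describe INC's assignment at time t. At each point, let $R_t$ be the total weight of the jobs that cover it in the optimal assignment and have not arrived by time t. For t < 1 put

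$$Z_t=\frac{R_t}{(1-t)K}$$

where K > 0, and $Z_t=0$ elsewhere. Thus $E[Z_t]=1$ where K > 0. Finally, define

$$X(t)=E\int Z_tKN_t+D,\qquad Y(t)=\int_0^t\frac{X(\tau)}{1-\tau}\,d\tau .$$

The factor $Z_t$ counts the cost incurred so far only to the extent that it can still obstruct jobs yet to come. We need two lemmas.

**Lemma 4-1.** $E[F_{INC}^{RAND}]\le\int_0^1X(t)\,dt$, and for every t < 1,

$$E\int Z_t\phi_t\le Y(t). \tag{10}$$

**Proof.** Let $\Delta_i$ be the increase in F caused by job i. It is at most the increase that the job would have caused on its optimal machine. That increase is the integral of $w_i(N+w_i)$ over the points it would cover there, with N taken just before its arrival.

The distribution of this N, given $\tau_i=t$, is the distribution of $N_t$ given $\tau_i>t$. Summing over i, we obtain

$$\sum_iE[\Delta_i\mid\tau_i=t]\le\frac1{1-t}\,E\int R_tN_t+D=X(t). \tag{11}$$

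Integration over t gives the first assertion.

For the second, write $\phi_t$ as the sum of the non-negative increments caused by the jobs with $\tau_i\le t$. Condition on the history up to and including one such arrival, at time τ. This history determines the increment. Each job not yet present is still absent at time t with probability $(1-t)/(1-\tau)$. Since $R_\tau\le K$, the conditional expectation of $Z_t$ is at most $1/(1-\tau)$ at every point. Hence

$$E\int Z_t\phi_t\le E\sum_{i:\,\tau_i\le t}\frac{\Delta_i}{1-\tau_i},$$

and by (11) this is at most Y(t). ■

**Lemma 4-2.** For non-negative integers K and N and real $r\ge1$,

$$K(N+1)\le T(N)/r+rT(K).$$

**Proof.** For r = 1 the right side exceeds the left by $(N-K)(N-K+1)/2\ge0$. If $N\le K$, the right side is non-decreasing for $r\ge1$. If $N\ge K$, it is at least $\sqrt{N(N+1)K(K+1)}$, which is at least $K(N+1)$ because $N(K+1)\ge K(N+1)$. ■

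**Theorem 4-1.** For every array, with unit weights,

$$\frac{E[F_{INC}^{RAND}]}{F_{OPT}}\le2+\ln2 .$$

**Proof.** Scale the times so that $F_{OPT}=\int T(K)=1$. With unit weights $D=\int K$, so $X(t)=E\int Z_tK(N_t+1)$. Lemma 4-2 and (10) give $X\le Y/r+r$ for every $r\ge1$. Taking $r=\max(1,\sqrt Y)$, we get $X\le\psi(Y)$, where

$$\psi(y)=1+y\quad(y\le1),\qquad\psi(y)=2\sqrt y\quad(y\ge1).$$

Put $s=-\ln(1-t)$. Then $dY/ds=X\le\psi(Y)$ almost everywhere, and Y starts at zero, so $\int_0^Ydy/\psi(y)\le s$. This integral equals $\ln(1+Y)$ for $Y\le1$, and $\ln2+\sqrt Y-1$ for $Y\ge1$. It follows that $X\le e^s$ when $s\le\ln2$, and that $X\le2(1+s-\ln2)$ when $s\ge\ln2$. By Lemma 4-1,

$$E[F_{INC}^{RAND}]\le\int_0^\infty Xe^{-s}ds\le\ln2+\int_{\ln2}^\infty2(1+s-\ln2)e^{-s}ds=\ln2+2 .\ ■$$

**Theorem 4-2.** For every array and all positive weights,

$$\frac{E[F_{INC}^{RAND}]}{F_{OPT}}\le3 .$$

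**Proof.** For every r > 0 we have $KN\le N^2/(2r)+rK^2/2\le\phi/r+rK^2/2$. By (10),

$$X\le Y/r+rV/2+D .$$

Let r depend on t through $1-t=(1+r)e^{-r}$, so that r increases from 0 to ∞. Then $dt=re^{-r}dr$ and $dY/dr=rX/(1+r)$. Hence

$$\frac d{dr}\,\frac Y{1+r}=\frac{rX-Y}{(1+r)^2}\le\frac{r(rV/2+D)}{(1+r)^2}. \tag{12}$$

Exchanging the order of integration in the definition of Y shows that

$$\int_0^1X\,dt=\int_0^1Y\,dt=\int_0^\infty Yre^{-r}dr .$$

Integrate (12), substitute the resulting bound on Y, and exchange the order once more. Since $\int_r^\infty u(1+u)e^{-u}du=(r^2+3r+3)e^{-r}$ and $r(r^2+3r+3)=(1+r)^3-1$, Lemma 4-1 gives

$$E[F_{INC}^{RAND}]\le\int_0^\infty\Big(\frac{rV}2+D\Big)\Big(1+r-\frac1{(1+r)^2}\Big)e^{-r}dr=\alpha V+\beta D .$$

Here, writing $I_k=\int_0^\infty(1+r)^{-k}e^{-r}dr$,

$$\alpha=(3-I_1+I_2)/2,\qquad\beta=2-I_2 .$$

Integration by parts gives $I_1+I_2=1$, so $\alpha+\beta=3$. Also $\alpha\le3/2$, since $I_2\le I_1$. By (9),

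$$\alpha V+\beta D=\tfrac32(V+D)-(\tfrac32-\alpha)(V-D)\le3F_{OPT}.\ ■$$

## 5. CONCLUSION

No row-sorting rule makes QAD optimal, or even gives it a bounded ratio over all n and m. Clark's choice of MIN is nevertheless right to within a constant factor, and under MIN the ratio is bounded for each fixed number of machines.

When the dispatcher may be changed, the rule that came last in his experiments is best in the worst case. RAND attains every ratio that any rule attains on arrays of all sizes. With INC it guarantees $2+\ln2$ in expectation, in time O(nm log n), while no deterministic rule can guarantee less than 4.

Three questions remain. The best ratio under RAND lies between 9/8 and $2+\ln2$, and we have not determined it. The proof of Theorem 3-1 uses very many machines, so a well-chosen key may still help when m is small. Finally, our lower bounds concern rules that sort once. A randomized rule that re-sorts the remaining jobs after each assignment might do better than RAND.
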